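\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rz}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Hint}{\mathrm{Hint}}
\newcommand{\clip}{\mathrm{clip}}

\title{Reweighted SPIDER - Near-Tight Communication--Computation Trade-offs for Distributed Nonconvex Optimization on Overlapping Data, With and Without Stored Samples}
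\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few communication rounds are compatible with optimal computation in distributed stochastic nonconvex optimization, when the $N$ workers have non-identical but overlapping data. The goal is $\E\|\nabla f\|^2\le\epsilon$. Sample losses are smooth, have bounded gradient variance, and are accessed through a first-order oracle. Overlap means that the global distribution has a bounded, unknown density with respect to that of one worker. Existing guarantees for this setting are $O(\epsilon^{-1})$ rounds. We determine the dimension-free round complexity, up to logarithmic factors, for small $\epsilon$ and every polynomial number of workers and of oracle calls per round. The answer depends on whether samples may be kept between rounds. Suppose that $2\le N\le\epsilon^{-1/2}$ and that each worker has the near-optimal budget of $\tilde O(\epsilon^{-3/2}/N)$ calls, divided equally among the rounds. Then $\tilde\Theta(N^{1/3}\epsilon^{-5/6})$ rounds are necessary and sufficient without stored samples, and $\tilde\Theta(\epsilon^{-2/3}+N\epsilon^{-1/2})$ rounds with them. In particular, for $N\le\epsilon^{-1/6}$, near-optimal communication and near-optimal computation can be attained together, and storing samples is necessary for this. The lower bounds apply to all randomized algorithms, with messages of any size.
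\end{abstract}

\section{Introduction}
In federated learning the data stay with the workers that collected them, and a server coordinates the training of a common model. Each worker spends time computing gradients, and the system spends time on synchronization. Local steps are meant to exchange the second cost for the first. The obstacle is that a worker sees only its own distribution, so its local steps drift away from the global objective.

Sharma et al.\ \cite{prspider} proposed Parallel Restarted SPIDER (PR-SPIDER) to keep both costs low on non-identical data. They report the optimal $O(\epsilon^{-3/2})$ gradient computations, shared equally by the workers, and $O(\epsilon^{-1})$ rounds. For unrelated workers this number of rounds cannot be improved. Often, however, the workers see the same kinds of examples in different proportions. A worker could then imitate the global objective if it knew how to weight its samples. The weights have to be learned, which costs rounds, and evaluated, which costs computation. We find the resulting trade-off.

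\subsection{Problem}
We study the online problem of \cite{prspider},
\begin{equation}\label{eq_problem}
\min_{\x\in\mathbb R^d} f(\x)\triangleq\frac1N\sum_{i=1}^N f_i(\x),\qquad f_i(\x)=\E_{\xi\sim\D_i}f_i(\x;\xi).
\end{equation}
Worker $i$ can draw independent samples from $\D_i$. It accesses a sample $\xi$ only through the Incremental First-order Oracle (IFO), which returns $(f_i(\x;\xi),\nabla f_i(\x;\xi))$ at a chosen point $\x$. No other worker can query that sample.

\begin{defn}[$\epsilon$-First-order stationary ($\epsilon$-FoS) point]
The output $\hat\x$ of an algorithm is an $\epsilon$-FoS point if $\E\|\nabla f(\hat\x)\|^2\le\epsilon$. Our algorithms broadcast $\hat\x$, so the additional consensus term in \cite{prspider} is zero.
\end{defn}

\begin{defn}[Communication and Computation Complexity]
An algorithm runs for $R$ rounds. In a round, every worker makes at most $K$ adaptive IFO calls, and then the workers communicate. The communication complexity is $R$, and the computation budget is $KR$ per worker. In our algorithms, a worker sends at most one vector of $\mathbb R^d$ per round, and the server returns one linear combination of these vectors. In our lower bounds, the workers may share everything they have observed.
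\end{defn}

This is the intermittent communication model \cite{woodworth}. We distinguish two versions of it.
\begin{itemize}
\item \textbf{Streaming Case:} A sample may be queried repeatedly, but only in the round in which it is drawn. The online version of PR-SPIDER uses samples in this way.
\item \textbf{Stored-Sample Case:} A sample may also be queried in any later round. Every call is still counted.
\end{itemize}

\subsection{Related Work}
\subsubsection{Variance Reduction}
The recursive estimator of SARAH \cite{sarah} and SPIDER \cite{spider} leads to $O(\epsilon^{-3/2})$ IFO calls, which is optimal \cite{arjevani}. PR-SPIDER \cite{prspider} and STEM \cite{stem} combine such estimators with local steps and use $\tilde O(\epsilon^{-1})$ rounds.

\subsubsection{Local Steps under Hessian Similarity}
If the local Hessians differ by at most $\tau$, then BVR-L-SGD \cite{murata} and CE-LSGD \cite{patel} use $O(\tau/\epsilon+1/(\sqrt K\epsilon)+1/(NK\epsilon^{3/2}))$ rounds. Patel et al.\ \cite{patel} prove a lower bound for zero-respecting algorithms that has $K$ in place of $\sqrt K$. These are the closest earlier results, and our outer loop follows them in letting one worker take the local steps. A constant mismatch between the distributions generally makes $\tau$ a constant, and the guarantee is then $O(\epsilon^{-1})$ for every $K$. For convex problems under interpolation, the effect of the oracle model, including sample reuse, is studied in \cite{novoselov}.

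\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
Reference & Rounds & Lower bound at this budget & IFO calls per worker\\
\hline
\cite{prspider,stem,murata,patel} & $\tilde O(\epsilon^{-1})$ & -- & $\tilde O(\epsilon^{-3/2}/N)$\\
This paper, streaming & $O(N^{1/3}\epsilon^{-5/6})$ & $\tilde\Omega(N^{1/3}\epsilon^{-5/6})$ & $O(\epsilon^{-3/2}/N)$\\
This paper, stored samples & $\tilde O(\epsilon^{-2/3}+N\epsilon^{-1/2})$ & $\tilde\Omega(\epsilon^{-2/3}+N\epsilon^{-1/2})$ & $\tilde O(\epsilon^{-3/2}/N)$\\
\hline
\end{tabular}
\caption{Complexity for non-identical data with a constant bound on the density ratio, for $2\le N\le\epsilon^{-1/2}$ and small $\epsilon$.}
\end{table}

\subsubsection{Reweighting and Sample Reuse}
Importance weighting with estimated density ratios has been used in federated learning \cite{ramezani}. We only fit weights to the tests that arise during the run. This idea comes from the dense model theorem \cite{rttv}, private multiplicative weights \cite{hardt} and universal adaptability \cite{kim}. Our streaming update is the least-mean-squares rule, with its classical worst-case analysis \cite{hassibi}.

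Differential privacy permits the adaptive reuse of samples \cite{dfhprr,bassily}, and subsampling makes this reuse fast \cite{fish}. Its connection with dense models was observed in \cite{mironov}. We also borrow two devices from private optimization: projection onto the span of auxiliary gradients \cite{yu}, and dyadic sums of gradient differences \cite{asi}.

\subsubsection{Lower Bound Constructions}
Our hard function uses the chain and the radial compression of \cite{carmon}, and confines the noise to one link as in \cite{arjevani}. Each link is hidden in weakly biased signs behind a flat gate, as in the dense weak hiding of Peng, Tang and Jia \cite{peng}. Limiting progress to one link per round follows \cite{woodworth}. We add worker distributions that overlap and still hide each link from every single worker.

\subsection{Contributions}
We work under (A1)--(A4) below. There, $L$ is the smoothness of the sample losses, $\Delta$ the initial gap and $\sigma^2$ the variance. The parameter $\rho$ bounds the size of an unknown reweighting, and $\tau$ bounds the Hessian dissimilarity that remains after it. Bounded density ratios give $\tau=0$. Put
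\begin{equation}\label{eq_rate}
T=\frac{L\Delta}{\epsilon},\qquad V=\frac{\sigma^2}{\epsilon},\qquad
\Rz=1+\frac{V+T\sqrt V}{NK}+\frac{(1+\rho)T}{\sqrt K}+\frac{\tau T}{L}+(\rho T)^{2/3}.
\end{equation}
\begin{itemize}
\item In the streaming case, $O(\Rz+\rho T/K^{1/4})$ rounds suffice (Theorem \ref{thm_stream}).
\item With $\tilde O(\rho T)$ stored samples, the fourth-root term disappears and $\tilde O(\Rz)$ rounds suffice (Theorem \ref{thm_store}). Neither upper bound depends on $d$.
\item Both bounds are tight up to logarithmic factors, for all randomized algorithms, when $N\ge2$, $\rho\le1$, $\tau\le L$, the dimension is large enough and $\sigma$ is not too small (Theorem \ref{thm_lower}). The fourth-root term is already necessary when the workers differ only in the proportions of two hidden classes.
\end{itemize}
Table 1 is a consequence (Corollary \ref{cor_main}). It shows that storing samples saves a polynomial factor in communication, although a call on a stored sample costs as much as a call on a fresh one.

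\subsection{Paper Organization}
Section \ref{sec_stream} presents Reweighted SPIDER and treats the streaming case. Section \ref{sec_store} changes one component of the algorithm to exploit stored samples. Section \ref{sec_lower} contains the lower bounds, and Section \ref{sec_end} concludes. The proofs appear in the appendices, in the same order.

\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean or operator norm, $a\wedge b$ for a minimum, and $\clip_a$ for projection onto $[-a,a]$. A positive number divided by zero is $\infty$. The letters $c,C$ denote positive universal constants. We assume $T,V,K\ge2$. Tildes hide powers of $\Lambda=\ln(2NKT)$.
\begin{itemize}
\item[(A1)] \textbf{Smoothness:} Every $\nabla f_i(\cdot;\xi)$ is $L$-Lipschitz, and $\E\nabla f_i(\x;\xi)=\nabla f_i(\x)$.
\item[(A2)] \textbf{Initialization:} The workers know a point $\x^0$ with $f(\x^0)-\inf f\le\Delta$.
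\item[(A3)] \textbf{Bounded Variance:} $\E\|\nabla f_i(\x;\xi)-\nabla f(\x)\|^2\le\sigma^2$ for all $i$ and $\x$.
\item[(A4)] \textbf{Overlap:} Let $\delta(\x,\y;\xi)=\nabla f_1(\y;\xi)-\nabla f_1(\x;\xi)$. There is a function $h^*$ with $|h^*|\le\rho$ such that
\[
\big\|\nabla f(\y)-\nabla f(\x)-\E_{\xi\sim\D_1}[(1+h^*(\xi))\,\delta(\x,\y;\xi)]\big\|\le\tau\|\y-\x\|\quad\text{for all }\x,\y.
\]
\end{itemize}
The algorithms know the five constants, but not $h^*$. With $\rho=0$, (A4) is Hessian similarity between $f$ and $f_1$. Suppose instead that the loss is common to all workers, and let $\D=\frac1N\sum_i\D_i$. If $|d\D/d\D_1-1|\le\rho$, then (A4) holds with $\tau=0$. For arbitrary distributions and any $\rho\ge1$, truncating the density shows that (A4) holds with $\tau$ equal to $L$ times the mass of $(\D-(1+\rho)\D_1)_+$.

\section{Reweighted SPIDER - Streaming Case}\label{sec_stream}
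\subsection{Proposed Algorithm}
Algorithm \ref{alg_outer} runs $S$ phases. In each phase, worker 1 takes $k$ normalized steps. Set
\[
\eta=\frac{\sqrt\epsilon}{L},\qquad B=\Big\lceil\frac{k^2+k\sqrt V}{N}\Big\rceil,\qquad I=\Big\lceil\frac{\sqrt V}{k}\Big\rceil,\qquad n_b=\Big\lceil\frac VN\Big\rceil.
\]
Two subroutines use the network. In $\Diff(\x,\y)$, every worker averages $\nabla f_i(\y;\xi)-\nabla f_i(\x;\xi)$ over $B$ fresh samples, and the server averages the results. $\Hint(\x,\y)$ is a new call of $\Diff(\x,\y)$ minus the mean of $\delta(\x,\y;\xi)$ over $k^2$ fresh samples of worker 1. A hint thus measures what worker 1 misses when it does not reweight.

\begin{algorithm}[h]
\caption{Reweighted SPIDER - Outer Loop}\label{alg_outer}
\begin{algorithmic}[1]
\State $\x_0=\x^0$
\For{$s=0$ to $S-1$}
\If{$s\bmod I=0$} $\bv_s=$ average of $n_b$ fresh stochastic gradients per worker at $\x_s$
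\Else{} $\bv_s=\bv_{s-1}+\Diff(\x_{s-1},\x_s)$
\EndIf
\State $\y_{s,0}=\x_s$, \ $\bv_{s,0}=\bv_s$, \ $\bc_{s,0}=0$
\For{$t=0$ to $k-1$} \Comment{worker 1 only}
\If{$t\ge1$}
\State $\bv_{s,t}=\bv_{s,t-1}+$ mean of $\delta(\y_{s,t-1},\y_{s,t};\xi)$ over $k$ fresh samples
\State compute a correction $\bc_{s,t}$
\EndIf
\State $\bu_{s,t}=\bv_{s,t}+\bc_{s,t}$, \ $\y_{s,t+1}=\y_{s,t}-\eta\,\bu_{s,t}/\|\bu_{s,t}\|$ \Comment{no move if $\bu_{s,t}=0$}
\EndFor
\State broadcast $\x_{s+1}=\y_{s,k}$
\EndFor
\end{algorithmic}
\end{algorithm}

Define the linear map $A_{s,t}:L^2(\D_1)\to\mathbb R^d$ by $A_{s,t}h=\E_{\xi}[h(\xi)\delta(\y_{s,0},\y_{s,t};\xi)]$. The correction $\bc_{s,t}$ is meant to estimate $A_{s,t}h^*$. In the streaming case we take
\[
k=\max\Big\{1,\Big\lfloor\tfrac14\big(\sqrt K\wedge K^{1/4}\rho^{-1}\wedge L\tau^{-1}\wedge T^{1/3}\rho^{-2/3}\wedge T\big)\Big\rfloor\Big\}.
\]
If $k=1$, there are no corrections and $S=\lceil T\rceil$. Otherwise let $Q=\lfloor\rho^2k^2\rfloor+1$ and $S=Q\lceil T/(kQ)\rceil$, and divide the phases into $Q$ consecutive blocks of equal length. Worker 1 maintains a function $h$, initially zero, which is fixed within a block. It computes
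\begin{equation}\label{eq_corr}
\bc_{s,t}=\bc_{s,t-1}+\text{mean of }h(\xi)\,\delta(\y_{s,t-1},\y_{s,t};\xi)\text{ over }\lfloor\rho^2k\rfloor+1\text{ fresh samples}.
\end{equation}
At the end of a block, it picks a uniformly random step $(s,t)$ of that block and sets
\begin{equation}\label{eq_lms}
\bg=\Hint(\y_{s,0},\y_{s,t})-\bc_{s,t},\qquad
h(\xi)\leftarrow\clip_\rho\Big(h(\xi)+\frac{\langle\bg,\delta(\y_{s,0},\y_{s,t};\xi)\rangle}{k^2\epsilon}\Big).
\end{equation}
The function $h$ is stored as the list of triples $(\y_{s,0},\y_{s,t},\bg)$. Evaluating it on a new sample takes two IFO calls per triple. For constant $\rho$, a phase therefore weights about $k^2$ samples at about $k^2$ calls each. This is the origin of the fourth root.

Let $\bar u$ be the mean of $\|\bu_{s,t}\|$ over all $Sk$ steps. The output is $\y_{s,t}$ for a step chosen uniformly among those with $\|\bu_{s,t}\|\le2\bar u$.

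\subsubsection*{Organization of the Proof}
Lemma \ref{lem_outer} reduces convergence to the accuracy of the corrections, whichever way they are computed. Lemma \ref{lem_corr} bounds the error of the rule \eqref{eq_corr}--\eqref{eq_lms}. Together they give Theorem \ref{thm_stream}.

\subsection{Preliminaries}
Let $\be_{s,t}=\bu_{s,t}-\nabla f(\y_{s,t})$, and let $\bar e$ be the mean of $\|\be_{s,t}\|$ over all steps.

\begin{lemma}[Outer Loop]\label{lem_outer}
Suppose $k^2\le K$, $(k-1)\tau\le L$ and $T\le Sk\le3T$. For any rule that computes the corrections, the following hold.
\begin{itemize}
\item[(i)] If $\|\x-\y\|\le(k-1)\eta$, then $\E\|\Hint(\x,\y)-\E_\xi[h^*(\xi)\delta(\x,\y;\xi)]\|^2\le9\epsilon$, conditionally on the past.
\item[(ii)] $\E\|\be_{s,t}-(\bc_{s,t}-A_{s,t}h^*)\|^2\le16\epsilon$ for every step.
\item[(iii)] On every run, $\bar u\le\frac32\sqrt\epsilon+\bar e$.
\item[(iv)] All the $\bv_s$, all broadcasts and any $O(S)$ hints take $O\big(T/k+(V+T\sqrt V)/(NK)\big)$ rounds in total.
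\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app_outer}.\end{proof}

\subsection{Convergence Analysis}
\begin{lemma}[Correction Error]\label{lem_corr}
The streaming corrections satisfy $\frac1{Sk}\sum_{s,t}\E\|\bc_{s,t}-A_{s,t}h^*\|^2\le36\epsilon$.
\end{lemma}
\begin{proof}See Appendix \ref{app_corr}.\end{proof}
The lemma does not say that $h$ approaches $h^*$. The weights become accurate only for the gradient differences that the run needs.

\begin{theorem}[Convergence, Streaming Case]\label{thm_stream}
Under (A1)--(A4), streaming Reweighted SPIDER, run with accuracy parameter $\epsilon/1500$, returns an $\epsilon$-FoS point in $O(\Rz+\rho T/K^{1/4})$ rounds.
\end{theorem}
\begin{proof}See Appendix \ref{app_stream}.\end{proof}
This proof uses (A1) only through the mean-squared smoothness assumed in \cite{prspider}.

\section{Reweighted SPIDER - Stored-Sample Case}\label{sec_store}
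If worker 1 keeps a pool of samples, it can cache their weights. The difficulty is that the iterates then depend on the pool, which may stop being representative. Uniform convergence would introduce the dimension. The usual guarantee from differential privacy needs a privacy parameter as small as the relative accuracy, and this leads to a pool that is too expensive to update.

We use two observations. First, a \emph{constant} privacy parameter already implies that some bounded reweighting of the pool is representative. Since weights are being learned anyway, this is enough. Second, fresh samples split a query into orthogonal pieces. A piece of rank about $4^i$ needs a pool that is $2^i$ times larger, but it needs $2^i$ times fewer updates.

\subsection{Proposed Algorithm}
We first describe a procedure for an abstract problem. A function $h$ with $|h|\le1$ is unknown. An environment submits $H$ queries $q_t$, one at a time, each mapping samples into the unit ball of $\mathbb R^d$. The procedure must answer with an estimate $\hat\theta_t$ of $\theta_t=\E_{\xi\sim\D_1}[h(\xi)q_t(\xi)]$. It may request a hint $\tilde\theta$ for a query $t$ that it has already answered, and then
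\begin{equation}\label{eq_hint}
\E\big[\|\tilde\theta-\theta_t\|\ \big|\ \text{past}\big]\le6/\sqrt b .
\end{equation}
The environment has its own randomness, and sees only the answers and the requests. Here $b\ge4$ is a power of four and $H\ge b$ is a power of two. Algorithm \ref{alg_pool} has levels $i=0,\dots,\log_4b-1$, with parameters
\[
\lambda=\ln(2H),\quad G_i=\Big\lceil2^{i+3}\sqrt{\lambda H/b}\Big\rceil,\quad Q_i=\frac b{2^i},\quad \gamma_i=\frac{2^i}{\sqrt b},\quad \varsigma_i=\frac{12\sqrt\lambda}{2^i\sqrt b}.
\]

\begin{algorithm}[h]
\caption{Answering Queries from Reweighted Pools}\label{alg_pool}
\begin{algorithmic}[1]
\State For each level $i$, draw a pool of $b$ groups of $G_i$ samples. Give each sample $\xi_j$ the weight $w_j=0$.
\For{$t=1$ to $H$}
\State Evaluate $q_t$ on $b$ fresh samples.
\State Let $\Pi_0=0$. For $i\ge1$, let $\Pi_i$ project orthogonally onto the span of the first $4^i$ values.
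\For{each level $i$}
\State Select one sample uniformly from each group of pool $i$, and set $F_{t,i}=\Pi_{i+1}-\Pi_i$.
\State $\z_{t,i}=F_{t,i}\big(\frac1b\sum_{j\text{ selected}}w_jq_t(\xi_j)+\mathcal N(0,\varsigma_i^2\mathrm{Id})\big)$
\EndFor
\State Answer $\hat\theta_t=\sum_i\z_{t,i}$.
\For{each level $i$ such that $H/Q_i$ divides $t$}
\State Pick $t'$ uniformly among the last $H/Q_i$ queries, and request a hint $\tilde\theta$ for it.
\State Let $\bg$ be $F_{t',i}\tilde\theta-\z_{t',i}$ scaled to unit length (or zero if this vector is zero).
\State For every $\xi_j$ in pool $i$, set $w_j\leftarrow\clip_3\big(w_j+\gamma_i\langle\bg,q_{t'}(\xi_j)\rangle\big)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We now use this procedure for the corrections in Algorithm \ref{alg_outer}. Let $k$ be the largest power of two not exceeding
\[
\max\big\{1,\ \sqrt K(1+\rho)^{-1}\wedge L\tau^{-1}\wedge T^{1/3}\rho^{-2/3}\wedge T\big\},
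\]
and let $S$ be the smallest power of two with $Sk\ge T$. At step $t\ge1$ of a phase, let $\ell$ be the largest power of two dividing $t$. Set
\begin{equation}\label{eq_dyadic}
q(\xi)=\frac{\delta(\y_{s,t-\ell},\y_{s,t};\xi)}{\ell\sqrt\epsilon},\qquad \bc_{s,t}=\bc_{s,t-\ell}+\rho\ell\sqrt\epsilon\;\hat\theta .
\end{equation}
If $\rho\ell\le1$, we take $\hat\theta=0$. Otherwise $\hat\theta$ is the answer to $q$ of a copy of Algorithm \ref{alg_pool} that serves the length $\ell$ throughout the run. This copy has $H=H_\ell=Sk/(2\ell)$, and $b=b_\ell$ is the smallest power of four that is at least $\rho^2\ell^2$. Its unknown function is $h^*/\rho$, and its hints are $\Hint(\y_{s,t-\ell},\y_{s,t})/(\rho\ell\sqrt\epsilon)$.

A run proposes its iterate at a uniformly random step. We make $n_0=\lceil\log_2(2T)\rceil$ independent runs, and add $\x^0$ to their proposals. The gradient at each candidate is estimated with $(n_0+1)n_b$ fresh samples per worker. The output is the candidate whose estimate has the smallest norm.

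\subsection{Preliminaries}
A random function $Z$ of a pool is \emph{$(\alpha,\beta)$-private} if $\Pr(Z(X)\in E)\le e^\alpha\Pr(Z(X')\in E)+\beta$ for all events $E$ and all pools $X,X'$ that differ in one sample. Privacy serves here only as a tool for the analysis.

\begin{lemma}[Reweighting a Reused Pool]\label{lem_private}
Let $\xi_1,\dots,\xi_P,\xi$ be independent samples from $\D_1$, and let $Z$ be a $(1,\beta)$-private function of $(\xi_1,\dots,\xi_P)$. There are functions $r_j$ with values in $[0,e]$ such that, for every $j$ and every measurable $\psi$,
\begin{align}
\big|\E[r_j(Z,\xi_j)\psi(Z,\xi_j)]-\E\psi(Z,\xi)\big|&\le\beta&&\text{if }|\psi|\le1,\label{eq_rew}\\
\E\psi(Z,\xi_j)&\le e\,\E\psi(Z,\xi)+\beta&&\text{if }0\le\psi\le1.\label{eq_dom}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app_private}.\end{proof}

\subsection{Convergence Analysis}
\begin{lemma}[Query Error]\label{lem_pool}
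Algorithm \ref{alg_pool} satisfies $\frac1H\sum_t\E\|\hat\theta_t-\theta_t\|\le45\lambda^{3/2}/\sqrt b$. It requests at most $2b$ hints, makes $O(\lambda^{3/2}Hb)$ query evaluations and stores at most $16H\sqrt{\lambda b}$ samples.
\end{lemma}
\begin{proof}See Appendix \ref{app_pool}.\end{proof}
If $h$ were known and free to evaluate, plain sampling would use $Hb$ evaluations to reach the error $1/\sqrt b$. The lemma matches this up to logarithmic factors.

\begin{theorem}[Convergence, Stored-Sample Case]\label{thm_store}
Under (A1)--(A4), Reweighted SPIDER with stored samples, run with accuracy parameter $\epsilon/(C\ln^5(2T))$, returns an $\epsilon$-FoS point in $\tilde O(\Rz)$ rounds. Only worker 1 stores samples, and it stores $\tilde O(\rho T)$ of them.
\end{theorem}
\begin{proof}See Appendix \ref{app_store}.\end{proof}
In the finite-sum problem, $\D_i$ is uniform on $n$ samples and the restarts can use exact gradients. Both upper bounds then hold with $V=Nn$ and without (A3).

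\section{Lower Bounds}\label{sec_lower}
\subsection{Hard Instances}
Fix a number of rounds $R$, and let $J=R+1$ and $m=\lceil200\Lambda\rceil$. The variable is $\x=(\x_1,\dots,\x_J)\in(\mathbb R^m)^J$. Link $j$ has a secret $\bb_j\in\{\pm1\}^m$. A sample $\xi$ carries one \emph{feature} $\ba_j\in[-\kappa,\kappa]^m$ per link, where $\kappa\ge1$. Let
\[
\z_j=\frac{\x_j}{\sqrt{1+\|\x_j\|^2}},\qquad p_j=\frac{\langle\bb_j,\z_j\rangle}{\sqrt m}\in(-1,1),\qquad p_0=1.
\]
Fix nondecreasing $C^\infty$ functions $\Gamma_1,\Gamma_2:\mathbb R\to[0,1]$. The first rises from $0$ to $1$ on $[\frac14,\frac38]$, and the second does so on $[\frac38,\frac12]$. With $\omega_j=\Gamma_2(p_{j-1})\prod_{l=j}^J(1-\Gamma_1(p_l))$, define
\begin{equation}\label{eq_hard}
\Phi(\x)=\frac{\|\x\|^2}{16}-\sum_{j=1}^J\Gamma_2(p_{j-1})(1+p_j),\qquad
\Phi(\x;\xi)=\Phi(\x)-\sum_{j=1}^J\omega_j\frac{\langle\ba_j-\bb_j,\z_j\rangle}{\sqrt m}.
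\end{equation}

\begin{lemma}[Hard Function]\label{lem_hard}
We have $\Phi(0)-\inf\Phi\le2J$, and $\|\nabla\Phi(\x)\|\ge\frac1{12}$ whenever $p_J\le\frac12$. For a universal $C_1\ge1$ and all $\x,\xi$, both $\|\nabla^2\Phi(\x;\xi)\|$ and $\|\nabla\Phi(\x;\xi)-\nabla\Phi(\x)\|$ are at most $C_1\kappa$.
\end{lemma}
\begin{proof}See Appendix \ref{app_hard}.\end{proof}

Draw the secrets $\bb_j$ and masks $\bU_j\in[-256,256]^m$ independently and uniformly. Give $\lceil N/2\rceil$ workers the coefficient $\chi_i=1$, and give the others $\chi_i=-\lceil N/2\rceil/\lfloor N/2\rfloor$. For $N\ge2$, we have $\sum_i\chi_i=0$ and $1\le|\chi_i|\le2$. By \emph{sign features} we mean features whose $Jm$ coordinates are independent and take the values $\pm\kappa$. We use four families.
\begin{itemize}
\item[(a)] \textbf{Identical workers:} sign features with means $\bb_j$.
\item[(b)] \textbf{Disjoint workers:} worker $i$ always has $\ba_j=\bb_j+\chi_i\bU_j$.
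\item[(c)] \textbf{Shifted features:} worker $i$ has sign features with means $\bb_j+\chi_i\bU_j$. These distributions are then modified slightly to bound the density ratios.
\item[(d)] \textbf{Two hidden classes:} a sample of worker $i$ has a class $\phi\in\{\pm1\}$ with mean $\chi_i\rho/4$. Given $\phi$, it has sign features with means $\bb_j+(4\phi/\rho)\bU_j$.
\end{itemize}
In every family, $\ba_j$ has mean $\bb_j$ under the average distribution. In (d), a worker's own mean is masked. To remove the mask it must correlate the new feature with the class, and each older feature carries only a weak trace of the class. The two weak signals multiply, so order $\kappa^4$ calls are needed instead of $\kappa^2$, for constant $\rho$ and up to logarithms.

\subsection{Communication Complexity}
Say that an algorithm \emph{succeeds} if it returns an $\epsilon$-FoS point on every instance, of any dimension, that satisfies (A1)--(A4) with the given constants.

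\begin{lemma}[One Link per Round]\label{lem_link}
Let $\rho\le1$ and $\tau\le L$. There are universal constants $c_1,C_2$ such that no $R$-round algorithm succeeds if $J\kappa\le c_1T$ and $\kappa\le c_1\sqrt V$, in each of the following cases:
\begin{itemize}
\item[(a)] $N\ge1$ and $\kappa=16\sqrt K$;
\item[(b)] $N\ge2$, $\kappa=513$, and also $J\kappa\le c_1\tau T/(2L)$;
\item[(c)] $N\ge2$ and $\kappa\ge C_2m\sqrt J/\rho$;
\item[(d)] $N\ge2$, $\kappa\ge C_2mK^{1/4}/\rho$, and the algorithm is streaming.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app_link}.\end{proof}

\begin{theorem}[Lower Bounds]\label{thm_lower}
Let $N\ge2$, $\rho\le1$, $\tau\le L$ and $V\ge C\Lambda^2\,(K\wedge T^{2/3}\rho^{-4/3})$. Every randomized algorithm that succeeds has $R\ge c\,\Rz/\Lambda$. If it is streaming, then $R\ge c\,(\Rz+\rho T/K^{1/4})/\Lambda$.
\end{theorem}
\begin{proof}See Appendix \ref{app_lower}.\end{proof}
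For fixed positive $L,\Delta,\sigma,\rho$, and $N,K$ polynomial in $1/\epsilon$, the condition on $V$ holds for all small $\epsilon$.

\subsection{Communication at Optimal Sample Complexity}
\begin{corollary}\label{cor_main}
Fix $L,\Delta,\sigma,\rho>0$ and $\tau=0$. Let $\epsilon$ be small and $2\le N\le\epsilon^{-1/2}$. Among successful algorithms with budget $KR=\tilde O(\epsilon^{-3/2}/N)$, the least number of rounds is
\[
\tilde\Theta\big(N^{1/3}\epsilon^{-5/6}\big)\ \text{in the streaming case},\qquad
\tilde\Theta\big(\epsilon^{-2/3}+N\epsilon^{-1/2}\big)\ \text{in the stored-sample case}.
\]
The streaming upper bound has no logarithmic factor in either the rounds or the budget.
\end{corollary}
\begin{proof}
Here $T$ and $V$ are $\Theta(1/\epsilon)$. For the upper bounds, take $K=\Theta((\sqrt T/N)^{4/3})$ in Theorem \ref{thm_stream}, and $K=\Theta(T^{5/6}N^{-1}\wedge TN^{-2})$ in Theorem \ref{thm_store}. For the lower bounds, apply Theorem \ref{thm_lower} with $\rho\wedge1$. It gives $R=\tilde\Omega(T/K^{1/4})$ in the streaming case and $R=\tilde\Omega(T^{2/3}+T/\sqrt K)$ in general. Substitute $K=\tilde O(T^{3/2}/(NR))$ and solve for $R$.
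\end{proof}

\section{Conclusion}\label{sec_end}
For smooth losses and overlapping data, we have characterized the trade-off between rounds and local IFO calls up to logarithmic factors, in the regime of Theorem \ref{thm_lower}. Streaming algorithms can go below $\epsilon^{-1}$ rounds at optimal computation when $N\ll\epsilon^{-1/2}$, but they obey a fourth-root law. Stored samples remove this restriction in every dimension. Our bounds count oracle calls and not arithmetic operations, and the lower bounds assume the same budget in every round. The exact logarithmic factors remain open, as does the stored-sample case under mean-squared smoothness alone.

\appendix
\section{Streaming case}
\subsection{Proof of Lemma \ref{lem_outer}}\label{app_outer}
Note that $NB\ge k^2+k\sqrt V\ge k^2I$. For $\|\x-\y\|\le k\eta$, $\Diff(\x,\y)$ is thus an unbiased estimate of $\nabla f(\y)-\nabla f(\x)$ with variance at most $k^2\epsilon/(NB)\le\epsilon/I$.

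(i) The error is the sum of the noise of $\Diff$, the noise of the mean over $k^2$ samples, and the residual in (A4). Each has root mean square at most $\sqrt\epsilon$. For the residual, this is because $\tau(k-1)\eta\le\sqrt\epsilon$.

(ii) By (A3), a restart has variance at most $\sigma^2/(Nn_b)\le\epsilon$. Fewer than $I$ martingale increments follow it before the next restart, so $\E\|\bv_s-\nabla f(\x_s)\|^2\le2\epsilon$. Gradient differences telescope along the path. Hence $\bv_{s,t}-\bv_s-A_{s,t}1$ is a sum of $t<k$ martingale increments, each of variance at most $\epsilon/k$. Now
\[
\be_{s,t}-(\bc_{s,t}-A_{s,t}h^*)=\big[\bv_s-\nabla f(\x_s)\big]+\big[\bv_{s,t}-\bv_s-A_{s,t}1\big]+\big[A_{s,t}(1+h^*)-\nabla f(\y_{s,t})+\nabla f(\x_s)\big].
\]
The last bracket has norm at most $\sqrt\epsilon$ by (A4). The root mean square of the sum is at most $(\sqrt2+2)\sqrt\epsilon\le4\sqrt\epsilon$.

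(iii) Smoothness gives $f(\y_{s,t+1})\le f(\y_{s,t})-\eta\|\bu_{s,t}\|+\eta\|\be_{s,t}\|+L\eta^2/2$. Sum over all steps and divide by $\eta Sk$. Then use $\Delta/(\eta Sk)\le\sqrt\epsilon$ and $L\eta=\sqrt\epsilon$.

(iv) A call of $\Diff$ or $\Hint$, with the broadcast of its arguments, takes $O(1+(B+k^2)/K)=O(1+k\sqrt V/(NK))$ rounds. Since $K\ge2$, the two calls on a sample can be placed in the same round. There are $O(T/k)$ such calls. The $\lceil S/I\rceil$ restarts take $O(1+V/(NK))$ rounds each, and $\lceil S/I\rceil\le S\wedge(1+3T/\sqrt V)$. Adding these costs proves the claim. \qed

\subsection{Proof of Lemma \ref{lem_corr}}\label{app_corr}
The claim is trivial for $k=1$. Otherwise, let $h_q$ be the function used in block $q=0,\dots,Q-1$, and let $h_Q$ be the final one. Norms of functions are taken in $L^2(\D_1)$. Within block $q$, the vector $\bc_{s,t}-A_{s,t}h_q$ is a sum of fewer than $k$ martingale increments. Since $|h_q|\le\rho$,
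\begin{equation}\label{eq_mart}
\E\|\bc_{s,t}-A_{s,t}h_q\|^2\le\frac{k\rho^2\epsilon}{\lfloor\rho^2k\rfloor+1}\le\epsilon .
\end{equation}
Let $A$ be the map $A_{s,t}$ of the step picked at the end of block $q$. By Cauchy--Schwarz, $\|A\|^2\le k^2\epsilon$. The update \eqref{eq_lms} is $h_{q+1}=\clip_\rho(h_q+A^*\bg/(k^2\epsilon))$, where $A^*$ is the adjoint. Put $\mathbf n=\bg+A(h_q-h^*)$. This is the error of the hint minus $\bc_{s,t}-Ah_q$, so $\E\|\mathbf n\|^2\le16\epsilon$ by Lemma \ref{lem_outer}(i) and \eqref{eq_mart}. Clipping does not increase the distance to $h^*$. Therefore
\[
\|h_{q+1}-h^*\|^2-\|h_q-h^*\|^2\le\frac{2\langle A(h_q-h^*),\bg\rangle+\|\bg\|^2}{k^2\epsilon}=\frac{\|\mathbf n\|^2-\|A(h_q-h^*)\|^2}{k^2\epsilon}.
\]
The picked step is uniform in its block and independent of the run so far. Taking expectations and summing over $q$ gives
\[
\frac1{Sk}\sum_{q}\ \sum_{(s,t)\text{ in block }q}\E\|A_{s,t}(h_q-h^*)\|^2\le\frac{k^2\epsilon\rho^2}{Q}+16\epsilon\le17\epsilon .
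\]
Combine this with \eqref{eq_mart}, and use $1+\sqrt{17}\le6$. \qed

\subsection{Proof of Theorem \ref{thm_stream}}\label{app_stream}
We analyze the run with parameter $\epsilon$ and rescale at the end. If $k\ge2$, then $\rho^2k^3\le T$ and $k\le T$, so $S\le T/k+Q\le3T/k$. The hypotheses of Lemma \ref{lem_outer} therefore hold, as they do for $k=1$. By Lemmas \ref{lem_outer}(ii) and \ref{lem_corr}, the mean of $\E\|\be_{s,t}\|^2$ is at most $100\epsilon$. Lemma \ref{lem_outer}(iii) then gives $\E\bar u^2\le(11.5)^2\epsilon$. At least half of the steps have $\|\bu_{s,t}\|\le2\bar u$, so
\[
\E\|\nabla f(\hat\x)\|^2\le8\,\E\bar u^2+\frac4{Sk}\sum_{s,t}\E\|\be_{s,t}\|^2\le1500\epsilon .
\]
If $k=1$, the local steps make no IFO calls. If $k\ge2$, then $\sqrt K\ge8$, $k\le\sqrt K/4$ and $\rho^2k^2\le\sqrt K/16$. A weighted sample costs at most $2Q$ calls. The local steps of a phase thus cost at most
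\[
2k^2+2(\rho^2k^2+k)(\rho^2k^2+1)\le K/8+K/2\le K
\]
calls. They fit in one round, and no sample is kept. There are at most $S$ hints. Lemma \ref{lem_outer}(iv) and $T/k=O(\Rz+\rho T/K^{1/4})$ give the number of rounds. Rescaling $\epsilon$ changes it by a constant factor. \qed

\section{Stored-sample case}
We use two facts from \cite[Theorems 3.22 and 3.20]{dworkroth}.
\begin{itemize}
\item[(F1)] Let $0<\alpha<1$. If changing one sample moves a vector by at most $D$ in norm, then adding $\mathcal N(0,\varsigma^2\mathrm{Id})$ to it is $(\alpha,\beta)$-private whenever $\varsigma>\sqrt{2\ln(1.25/\beta)}\,D/\alpha$.
\item[(F2)] For any $\beta'>0$, an adaptive composition of $H$ mechanisms that are $(\alpha,\beta)$-private is $(\alpha',H\beta+\beta')$-private, where $\alpha'=\alpha\sqrt{2H\ln(1/\beta')}+H\alpha(e^\alpha-1)$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem_private}}\label{app_private}
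Let $\mu_j$ be the law of $(Z,\xi_j)$, and let $\nu$ be the law of $(Z,\xi)$. Exchanging $\xi_j$ and $\xi$ shows that $\nu$ is also the law of $(Z',\xi_j)$, where $Z'$ is computed with $\xi$ in place of $\xi_j$. Condition on all the samples and apply privacy. This gives $\nu(E)\le e\mu_j(E)+\beta$ and $\mu_j(E)\le e\nu(E)+\beta$ for every event $E$. The second inequality, integrated over the level sets of $\psi$, is \eqref{eq_dom}. The first says that $(\nu-e\mu_j)_+$ has mass at most $\beta$. Let $r_j\in[0,e]$ be the density of $\nu\wedge e\mu_j$ with respect to $\mu_j$. Then $\nu-r_j\mu_j=(\nu-e\mu_j)_+$, which proves \eqref{eq_rew}. \qed

\subsection{Proof of Lemma \ref{lem_pool}}\label{app_pool}
Fix a level $i$ and drop it from the subscripts. Its pool is $\xi_1,\dots,\xi_P$, with $P=bG$. Let $\Omega$ consist of all the randomness of the procedure and the environment, except this pool, its group selections and its Gaussian noise. Let $Z=(\Omega,\z_1,\dots,\z_H)$.

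\paragraph{Step 1: $Z$ is $(1,1/H)$-private.}
Fix $\Omega$ and $\z_1,\dots,\z_{t-1}$. These determine $q_t$, $F_t$ and all earlier update directions $\bg$. Each current weight $w_j$ is then a fixed function of $\xi_j$ alone. Replacing one selected sample by any other sample moves the weighted mean by at most $6/b$. By (F1), $\z_t$ is $(\alpha_0,\beta_0)$-private as a function of the selected samples, with $\alpha_0=2^i/\sqrt b\le\frac12$ and $\beta_0=1/(2H^2)$. Here we used $2\ln(2.5H^2)<4\lambda$.

Now change the first sample of some group, and fix an event for $\z_t$. Let $\pi_1,\dots,\pi_G$ be its probabilities given each possible selection in that group, and let $\bar\pi$ be their mean. The change replaces $\pi_1$ by some $\pi_1'\le e^{\alpha_0}\min_l\pi_l+\beta_0$. Hence $\pi_1'-\pi_1\le(e^{\alpha_0}-1)\bar\pi+\beta_0$, and the probability of the event becomes at most $(1+2\alpha_0/G)\bar\pi+\beta_0$. So $\z_t$ is $(\alpha_1,\beta_0)$-private as a function of the pool, where
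\[
\alpha_1=2\alpha_0/G\le1/(4\sqrt{\lambda H}).
\]
Apply (F2) with $\beta'=1/(2H)$. It gives $\alpha'\le\sqrt2/4+1/(8\lambda)\le1$ and $H\beta_0+\beta'=1/H$. Since $\Omega$ is independent of the pool, the claim follows.

\paragraph{Step 2: a comparator.}
Take $r_j$ from Lemma \ref{lem_private}, and set $w_j^*=h(\xi_j)r_j(Z,\xi_j)\in[-e,e]$. Equip $\mathbb R^P$ with the inner product $\frac1P\sum_jw_jw_j'$, and let $\mathcal A_tw=\frac1P\sum_jw_jF_tq_t(\xi_j)$. The queries form $Q$ blocks, each followed by one update. Consider an update, with picked query $t'$, direction $\bg$ and weights $w$ before the update. The vector $\bg$ lies in the range of $F_{t'}$, and both $\bg$ and $q_{t'}$ are functions of $Z$. Applying \eqref{eq_rew} to $\psi(Z,\xi)=h(\xi)\langle\bg,q_{t'}(\xi)\rangle$ gives
\begin{equation}\label{eq_comp}
\E\langle\bg,\theta_{t'}-\mathcal A_{t'}w^*\rangle\le1/H .
\end{equation}

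\paragraph{Step 3: the size of an update.}
Let $\Sigma_t=\E_\xi[q_t(\xi)q_t(\xi)^\top]$. For $i\ge1$, let $\hat\Sigma_t$ be its empirical version on the first $4^i$ fresh samples of query $t$. The range of $F_t$ is orthogonal to the values of $q_t$ on these samples. Thus $\bg^\top\hat\Sigma_{t'}\bg=0$. Since $t'$ is picked independently of its block,
\[
\E[\bg^\top\Sigma_{t'}\bg]\le\E\|\Sigma_{t'}-\hat\Sigma_{t'}\|_{\mathrm{Frobenius}}\le2^{-i}.
\]
For $i=0$, the bound $\E[\bg^\top\Sigma_{t'}\bg]\le1$ is immediate. Applying \eqref{eq_dom} to $\psi=\langle\bg,q_{t'}(\xi)\rangle^2$, we obtain
\begin{equation}\label{eq_size}
\E\|\mathcal A_{t'}^*\bg\|^2=\frac1P\sum_j\E\langle\bg,q_{t'}(\xi_j)\rangle^2\le e2^{-i}+\frac1H\le4\cdot2^{-i}.
\end{equation}

\paragraph{Step 4: the error of one level.}
The update is $w^+=\clip_3(w+\gamma\mathcal A_{t'}^*\bg)$, and $w^*\in[-3,3]^P$. Hence
\[
2\gamma\langle\bg,\mathcal A_{t'}(w^*-w)\rangle\le\|w-w^*\|^2-\|w^+-w^*\|^2+\gamma^2\|\mathcal A_{t'}^*\bg\|^2 .
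\]
This holds on every run, so it does not matter that $w^*$ depends on the future. Sum over the updates and use \eqref{eq_size}. The mean of $\E\langle\bg,\mathcal A_{t'}(w^*-w)\rangle$ over the $Q$ updates is at most
\begin{equation}\label{eq_regret}
\frac{e^2}{2\gamma Q}+2\gamma2^{-i}\le\frac6{\sqrt b}.
\end{equation}
The selected mean is unbiased for the mean over the pool, and $F_t$ has rank at most $4^{i+1}$. So every query $t$, answered with weights $w$, satisfies
\begin{equation}\label{eq_noise}
\E\|\z_t-\mathcal A_tw\|^2\le9/b+4^{i+1}\varsigma^2\le625\lambda/b .
\end{equation}
By the definition of $\bg$,
\[
\|F_{t'}\tilde\theta-\z_{t'}\|=\langle\bg,\tilde\theta-\theta_{t'}\rangle+\langle\bg,\theta_{t'}-\mathcal A_{t'}w^*\rangle+\langle\bg,\mathcal A_{t'}(w^*-w)\rangle+\langle\bg,\mathcal A_{t'}w-\z_{t'}\rangle .
\]
Bound the four terms by \eqref{eq_hint}, \eqref{eq_comp}, \eqref{eq_regret} and \eqref{eq_noise}. Use \eqref{eq_hint} once more to replace $\tilde\theta$ by $\theta_{t'}$ on the left. Because $t'$ is uniform in its block,
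\[
\frac1H\sum_t\E\|\z_t-F_t\theta_t\|\le\frac{6+1+6+25\sqrt\lambda+6}{\sqrt b}\le44\sqrt{\lambda/b}.
\]

\paragraph{Step 5: all levels.}
The sum $\Pi=\sum_iF_{t,i}$ projects onto the span of all $b$ fresh values of $q_t$. This span contains the mean of $h(\xi)q_t(\xi)$ over the fresh samples, so $\E\|\theta_t-\Pi\theta_t\|\le1/\sqrt b$. There are at most $\lambda$ levels, and the error bound follows.

The number of hints is $\sum_iQ_i\le2b$. The answers take at most $(\lambda+1)Hb$ evaluations. Since $G_i\le2^{i+4}\sqrt{\lambda H/b}$ and $H\ge b$, the updates of level $i$ take $Q_ibG_i\le16\sqrt\lambda Hb$ evaluations. The pools hold $\sum_ibG_i\le16b\sqrt{\lambda H}\le16H\sqrt{\lambda b}$ samples. \qed

\subsection{Proof of Theorem \ref{thm_store}}\label{app_store}
We again use the parameter $\epsilon$ first. We have $T\le Sk\le2T$, and Lemma \ref{lem_outer} applies. Consider a length $\ell\le k/2$ with $\rho\ell>1$. It occurs exactly $H_\ell\le T$ times, and its queries take values in the unit ball by (A1). Since $b_\ell<4\rho^2\ell^2$, we have $2\ell b_\ell\le\rho^2k^3\le T$, and so $H_\ell\ge b_\ell$. By Lemma \ref{lem_outer}(i), the hints have expected error at most $3/(\rho\ell)\le6/\sqrt{b_\ell}$. The rest of the algorithm sees only the answers and the requests of this copy. Thus Lemma \ref{lem_pool} applies.

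The increment in \eqref{eq_dyadic} estimates $\E_\xi[h^*(\xi)\delta(\y_{s,t-\ell},\y_{s,t};\xi)]$. Its expected error, averaged over the increments of length $\ell$, is at most $45\ln^{3/2}(2T)\sqrt\epsilon$. If $\rho\ell\le1$, the error is at most $\sqrt\epsilon$. An increment of length $\ell$ computed at step $t$ enters only the corrections of steps $t,\dots,t+\ell-1$. Summing over the $\log_2k$ lengths gives
\[
\frac1{Sk}\sum_{s,t}\E\|\bc_{s,t}-A_{s,t}h^*\|\le C\ln^{5/2}(2T)\sqrt\epsilon .
\]
By Lemma \ref{lem_outer}(ii) and (iii), a proposal has expected gradient norm at most $\E(\bar u+\bar e)\le M$, where $M=C\ln^{5/2}(2T)\sqrt\epsilon$. With probability at least $1-2^{-n_0}$, some proposal has gradient norm at most $2M$. Also $\|\nabla f(\x^0)\|^2\le2L\Delta=2T\epsilon$. The smallest squared gradient norm among the candidates therefore has expectation at most $4M^2+\epsilon$. The largest squared error of the final estimates has expectation at most $\epsilon$. The output's gradient norm exceeds the smallest one by at most twice the largest error. Hence $\E\|\nabla f(\hat\x)\|^2\le C\ln^5(2T)\epsilon$.

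If $k=1$, there are no hints and no local calls. Otherwise a run requests $\sum_\ell2b_\ell=O(\rho^2k^2)=O(S)$ hints. A query evaluation is two IFO calls, so the local work of worker 1 is
\[
O(Sk^2)+\sum_\ell\tilde O(H_\ell b_\ell)=\tilde O\big(S(1+\rho^2)k^2\big)=\tilde O(SK).
\]
This work is interrupted $O(S)$ times, so it takes $\tilde O(S)$ rounds. The final estimates take $\tilde O(1+V/(NK))$ rounds. With Lemma \ref{lem_outer}(iv) and $T/k=O(\Rz)$, the total is $\tilde O(\Rz)$. The pools hold $\sum_\ell\tilde O(H_\ell\sqrt{b_\ell})=\tilde O(\rho T)$ samples. Dividing $\epsilon$ by a sufficiently large multiple of $\ln^5(2T)$ gives an $\epsilon$-FoS point and changes these bounds by logarithmic factors. \qed

\section{Lower bounds}
\subsection{Proof of Lemma \ref{lem_hard}}\label{app_hard}
The gap bound follows from $\Phi(0)=-1$ and $\Phi\ge-2J$.

Let $j$ be the first index with $p_j\le\frac12$. Then $\Gamma_2(p_{j-1})=1$. Since $\Gamma_2'\ge0$ and $1+p_{j+1}>0$ when $j<J$, the $j$-th block of the gradient is
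\[
\bg=\x_j/8-a\,M\bb_j/\sqrt m\quad\text{for some }a\ge1,
\]
where $M$ is the Jacobian of $\z_j$. With $\varrho=\sqrt{1+\|\x_j\|^2}$, the matrix $M$ has eigenvalue $\varrho^{-3}$ along $\x_j$ and $\varrho^{-1}$ on the orthogonal complement. If $\|\x_j\|\le1$, then $\|\bg\|\ge2^{-3/2}-\frac18>\frac1{12}$. Otherwise, the angle $\vartheta$ between $\x_j$ and $\bb_j$ has $\cos\vartheta=p_j/\|\z_j\|\le2^{-1/2}$, so $\cos\vartheta\le\sin\vartheta$. The component of $\bg$ orthogonal to $\x_j$ gives $a\sin\vartheta/\varrho\le\|\bg\|$. The component along $\x_j$ gives
\[
\|\bg\|\ge\tfrac18-a\cos\vartheta/\varrho^3\ge\tfrac18-\tfrac12\|\bg\|.
\]
Thus $\|\bg\|\ge\frac1{12}$.

We turn to the derivative bounds. The map $\x_j\mapsto\z_j$ has first and second derivatives bounded independently of $m$, and different $p_j$ depend on different blocks. So a function of $p$ with bounded partial derivatives and bounded Hessian has a bounded Hessian as a function of $\x$. This applies to the sum in $\Phi(\x)$, whose Hessian in $p$ is tridiagonal with bounded entries.

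Next consider $\Theta=\prod_{l\ge j}(1-\Gamma_1(p_l))$. A nonnegative function with bounded second derivative satisfies $(\Gamma_1')^2\le2\|\Gamma_1''\|_\infty\Gamma_1$. Take independent events with probabilities $\Gamma_1(p_l)$, $l\ge j$. Then $\|\nabla_p\Theta\|^2$ is at most $C$ times the probability that exactly one of them occurs. The sum of squares of the off-diagonal entries of $\nabla_p^2\Theta$ is at most $C$ times the probability that exactly two occur. The diagonal entries are bounded. Hence each $\omega_j$ has universally bounded gradient and Hessian in $\x$. Since $\|\ba_j-\bb_j\|/\sqrt m\le2\kappa$, each term of the last sum in \eqref{eq_hard} has gradient and Hessian of norm at most $C\kappa$.

Finally, let $j(\x)=1+\max\{l\ge0:p_l\ge\frac38\}$. For $j<j(\x)$, the factor $1-\Gamma_1(p_{j(\x)-1})$ of $\omega_j$ vanishes at $\x$ with all its derivatives. For $j>j(\x)$, the factor $\Gamma_2(p_{j-1})$ does. So at most one term contributes at any point. \qed

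\subsection{Proof of Lemma \ref{lem_link}}\label{app_link}
\paragraph{Step 1: scaling.}
Let $c_1=1/(1152C_1)$, $\zeta=24\sqrt\epsilon$ and $\mu=L/(C_1\kappa)$. In case (b), replace $L$ by $\tau/2$ in $\mu$. All workers use the loss
\[
f(\x;\xi)=\frac{\zeta^2}{\mu}\,\Phi(\mu\x/\zeta;\xi),\qquad \x^0=0 .
\]
The objective $f$ is the same rescaling of $\Phi(\cdot)$. By Lemma \ref{lem_hard} and the hypotheses on $\kappa$, (A1)--(A3) hold. Moreover, $\|\nabla f\|^2\ge4\epsilon$ at every point whose rescaled version has $p_J\le\frac12$. From now on we work with $\Phi$. It suffices to verify (A4), and to show that the output has $p_J<\frac14$ with probability at least $\frac12$ over the secrets, the masks and the run. Some fixed instance then has $\E\|\nabla f(\hat\x)\|^2\ge2\epsilon$.

\paragraph{Step 2: overlap.}
In case (a), take $h^*=0$. The same choice works in case (b), since $f$ and $f_1$ are $\tau/2$-smooth. In case (d), $d\D/d\D_i=1/(1+\phi\chi_i\rho/4)$, which is within $\rho$ of $1$. In cases (c) and (d), the prescribed means lie in $[-\kappa,\kappa]$ when $C_2$ is large.

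In case (c), let $\D_i'$ be the unmodified distributions and $\D$ their average. Only two distinct distributions occur among the $\D_i'$. For large $C_2$, we have $\beta\triangleq513/\kappa\le\rho/(100m\sqrt J)$. Under either distribution, the log-likelihood ratio of the two is a sum of $Jm$ independent terms. Each term is bounded by $4\beta$. Its mean is, up to sign, a Kullback--Leibler divergence, which is at most the $\chi^2$-divergence and hence at most $6\beta^2$. Let $E$ be the event that the sum has absolute value at most $\rho/8$. Since $6Jm\beta^2\le\rho/16$, Hoeffding's inequality gives
\[
\D_i'(E^c)\le2\exp\big(-\rho^2/(8192Jm\beta^2)\big)\le2e^{-m},\qquad\text{and so}\qquad\D(E^c)\le2e^{-m}.
\]
Let $g_i=d\D_i'/d\D-1$, so that $|g_i|\le\rho/4$ on $E$. Define
\[
d\D_i=\big(1+g_i\mathbf 1_E-\E_\D[g_i\mathbf 1_E]\big)\,d\D .
\]
These are probability distributions with average $\D$. Their densities are within $\rho/2$ of $1$, so $|d\D/d\D_i-1|\le\rho$. Because $\E_\D g_i=0$, the total variation distance between $\D_i$ and $\D_i'$ is at most $\E_\D[|g_i|\mathbf 1_{E^c}]\le4e^{-m}$. At most $NKR\le NKT$ samples are queried. We may therefore analyze the run with samples from $\D_i'$, at a cost of at most $\frac14$ in probability.

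\paragraph{Step 3: a censored run.}
Fix the internal randomness of the algorithm. For $j\le r$, let $\omega_j^r=\Gamma_2(p_{j-1})\prod_{j\le l<r}(1-\Gamma_1(p_l))$. In the censored run, the calls of round $r$ are answered using
\[
\Phi_r(\x;\xi)=\frac{\|\x\|^2}{16}-\sum_{j<r}\Big[\Gamma_2(p_{j-1})(1+p_j)+\omega_j^r\frac{\langle\ba_j-\bb_j,\z_j\rangle}{\sqrt m}\Big]-\Gamma_2(p_{r-1})\Big(1+\frac{\langle\ba_r,\z_r\rangle}{\sqrt m}\Big).
\]
Call a query of round $r$ \emph{early} if $p_j\ge\frac14$ for some $j\ge r$. Near a query that is not early, $\Phi_r(\cdot;\xi)=\Phi(\cdot;\xi)$, because the two occurrences of $\bb_r$ in \eqref{eq_hard} cancel. The real and censored runs thus agree if the censored run has no early query.

The function $\Phi_r$ involves only $\bb_1,\dots,\bb_{r-1}$ and $\ba_1,\dots,\ba_r$. In every family, the joint law of these features depends only on the secrets and masks of links $1,\dots,r$. So the first $r$ rounds of the censored run are independent of the later secrets and masks. For $\|\z\|\le1$ and uniform signs $\bb$, Hoeffding's inequality gives
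\begin{equation}\label{eq_guess}
\Pr\big(\langle\bb,\z\rangle/\sqrt m\ge\tfrac14\big)\le e^{-m/32}.
\end{equation}
This bounds $\Pr(p_j\ge\frac14)$ for a query of round $r<j$, and $\Pr(p_J\ge\frac14)$ for the output.

We also note that an answer of $\Phi_r$ depends on the sample through only one feature. As in Appendix \ref{app_hard}, its index is $1+\max\{0\le l<r:p_l\ge\frac38\}$.

\paragraph{Step 4: the current link.}
Fix a round $r$ and a worker $i$. Condition on the earlier rounds and on the secrets and masks of the links before $r$. The pair $(\bb_r,\bU_r)$ keeps its prior law. The worker's queries in this round are determined by the features that it observes. Let $\mathsf P$ be the law of these observations given $(\bb_r,\bU_r)$, and put $\bW=\bb_r+\chi_i\bU_r$. In Step 5 we find a law $\mathsf Q_{\bW}$, depending on $(\bb_r,\bU_r)$ only through $\bW$, such that
\begin{equation}\label{eq_chi}
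\int\Big(\frac{d\mathsf P}{d\mathsf Q_{\bW}}\Big)^2d\mathsf Q_{\bW}\le e^{m/256}.
\end{equation}
Let $E$ be the event that a given query of the worker has $p_r\ge\frac14$. Given $\bb_r$, the density of $\bW$ is at most $(1+\frac1{256})^m\le e^{m/256}$ times the uniform density on the centered cube of half-width $256|\chi_i|+1$. If $\bW$ had that uniform law, independently of $\bb_r$, then \eqref{eq_guess} would apply to a query generated under $\mathsf Q_{\bW}$. Hence $\E\,\mathsf Q_{\bW}(E)\le e^{m/256-m/32}$. By \eqref{eq_chi}, Cauchy--Schwarz and Jensen's inequality,
\[
\E\,\mathsf P(E)\le\big(e^{m/256}\,\E\,\mathsf Q_{\bW}(E)\big)^{1/2}\le e^{-3m/256}\le e^{-m/100}.
\]
Take a union bound over all queries, all links and the output. The probability of an early query, or of an output with $p_J\ge\frac14$, is at most $NKJ^2e^{-m/100}\le\frac14$, because $J\le T$. Together with Step 2, this gives the required probability $\frac12$.

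\paragraph{Step 5: proof of \eqref{eq_chi}.}
In cases (a)--(c), the features of a sample are independent. Condition also on the features $\ba_1,\dots,\ba_{r-1}$ of all samples, whether stored or new. No feature $\ba_r$ has been observed before round $r$, so the worker observes at most $K$ independent copies of it. In cases (b) and (c), their law depends only on $\bW$, and we take $\mathsf Q_{\bW}=\mathsf P$. In case (a), let $\mathsf Q_{\bW}$ be the law of unbiased signs. The integral in \eqref{eq_chi} is then at most $(1+\kappa^{-2})^{mK}\le e^{m/256}$.

In case (d), the algorithm is streaming, so the worker queries at most $K$ samples, all of them new. Reveal their $K$ features $\ba_r$ first. After that, the worker adaptively observes at most $K$ distinct older features. Define $\mathsf Q_{\bW}$ by the same experiment with one change: $\ba_r$ is independent of the class and of the older features, and it has independent sign coordinates with mean $\bW$.

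Let $\gamma=1025m/(\rho\kappa)$. For large $C_2$, we have $\gamma\le K^{-1/4}/100$. Every product distribution of a single feature that occurs here has mass function $2^{-m}\prod_{l=1}^m(1+e_l)$, where $e_l$ is linear in the mean of the feature and $|e_l|\le\gamma/m$. Therefore
\begin{equation}\label{eq_prod}
\Big|\prod_l(1+e_l)-1\Big|\le2\gamma,\qquad\Big|\prod_l(1+e_l)-1-\sum_le_l\Big|\le\gamma^2 .
\end{equation}
We claim that the conditional likelihood ratio of each observation, given the earlier ones, is within $6\gamma^2$ of $1$.

Consider first a feature $\ba_r$. Under $\mathsf P$ its law is a mixture of two product distributions, with overall mean $\bW$. Under $\mathsf Q_{\bW}$ it is the product distribution with mean $\bW$. The linear terms in \eqref{eq_prod} agree, so the ratio is within $2\gamma^2/(1-2\gamma)$ of $1$.

Consider next an older feature of some sample. Under both laws, it is a mixture of the same two product distributions, weighted by the posterior of that sample's class. The samples are independent and the worker's choices are functions of its observations, so this posterior depends only on the observed features of the same sample. The two posteriors differ only in whether $\ba_r$ is used. By \eqref{eq_prod}, their log-odds differ by at most $\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma$, so the probabilities differ by at most $5\gamma/4$. The ratio is therefore within $(5\gamma/4)\cdot4\gamma/(1-2\gamma)\le6\gamma^2$ of $1$.

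Each conditional ratio has mean $1$ under $\mathsf Q_{\bW}$, and hence second moment at most $1+36\gamma^4$. There are at most $2K$ observations. The integral in \eqref{eq_chi} is thus at most $\exp(72K\gamma^4)\le e^{m/256}$. \qed

\subsection{Proof of Theorem \ref{thm_lower}}\label{app_lower}
Consider a successful algorithm. We bound $R$ by each group of terms in turn.

\paragraph{The terms $1$ and $V/(NK)$.}
Let all workers use $f(x;\xi)=Lx^2/2-\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(\pm2\sqrt\epsilon,\sigma^2)$ and $x^0=0$. Both instances are admissible because $T\ge2$. Their squared gradients sum to at least $8\epsilon$ at every point. Success on both forces the two laws of the output to have total variation distance at least $\frac34$. By Pinsker's inequality, this distance is at most $2\sqrt{NKR/V}$. Thus $R\ge9V/(64NK)$, and in particular $R\ge1$.

\paragraph{The terms that do not involve $V$.}
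Let $k_*=\sqrt K\wedge L\tau^{-1}\wedge T^{1/3}\rho^{-2/3}$. For a streaming algorithm, include $K^{1/4}/\rho$ as a fourth entry of the minimum. Then $k_*\ge1$. Apply the case of Lemma \ref{lem_link} that corresponds to the smallest entry, with $\kappa=C_2mk_*$ in cases (c) and (d). In case (c) we may assume $J\le T/k_*=\rho^2k_*^2$, since otherwise \eqref{eq_kstar} below is immediate, and then $\kappa\ge C_2m\sqrt J/\rho$. In every case $\kappa=O(\Lambda k_*)$, so the hypothesis on $V$ gives $\kappa\le c_1\sqrt V$. The condition on $J\kappa$ must therefore fail. Since $R\ge J/2$,
\begin{equation}\label{eq_kstar}
R\ge\frac{c\,T}{\Lambda k_*}.
\end{equation}

\paragraph{The term $T\sqrt V/(NK)$.}
Let $K'=\lfloor c_1^2V/256\rfloor$. If $NK>K'$, this term is $O(T/\sqrt K)$ and \eqref{eq_kstar} covers it. If $T\le4\sqrt V$, it is $O(V/(NK))$. In the remaining case, let $g=\lfloor K'/(NK)\rfloor\ge cV/(NK)$. On identical data, one worker with $K'$ calls per round can simulate $g$ rounds of the whole system in a single round. Lemma \ref{lem_link}(a), applied to this worker, gives $\lceil R/g\rceil+1>c_1T/(16\sqrt{K'})\ge T/\sqrt V$. Hence
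\[
R\ge\frac{gT}{2\sqrt V}\ge\frac{c\,T\sqrt V}{NK}.
\]
The largest of the three bounds is at least their average, which proves the theorem. \qed

\end{document}
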